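\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Sharpest Sub-Weibull Concentrations\\ for Mean Estimators with an Unknown Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
For sub-Weibull data of index $\theta<1$, the sample mean has sub-Gaussian deviations at confidence $1-e^{-t}$ only for $t\lesssim n^{\theta/(2-\theta)}$. An estimator that is given the sub-Weibull norm can reach $t\asymp n$. We determine what is possible when the norm is not given. For each prescribed accuracy at one ordinary confidence level, we find the smallest asymptotic error that any estimator can guarantee at every higher level, with exact leading constants. One explicit modification of the trimmed mean attains it at all levels simultaneously. The longest possible sub-Gaussian range turns out to have order $n^{1/(2-\theta)}$ up to a logarithmic factor, and we identify this factor and the constant. We also prove a finite-sample counterpart: every estimator is dominated, up to an absolute constant, by a single trimmed mean, at all levels $t\ge1$ and for all symmetric norms at once. For random matrices, we obtain the optimal confidence range on which a covariance estimator can have the Bai--Yin rate.
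\end{quotation}

\section{Introduction}

Finite-sample guarantees in statistics and machine learning usually come from a concentration inequality, which converts a norm of one observation into an error bound at each confidence level. Products and powers of light-tailed variables often have no moment generating function, and for them the natural norm is the sub-Weibull norm $\|\cdot\|_{\psi_\theta}$ with $0<\theta<1$. If $X_1,\dots,X_n$ are i.i.d.\ with mean $\mu$ and $v=\|X_1-\mu\|_{\psi_\theta}$, then for every $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:mean}
|\bar X-\mu|\lesssim v\Big(\sqrt{\frac tn}+\frac{t^{1/\theta}}n\Big).
\end{equation}
Kuchibhotla and Chakrabortty \cite{KC} gave explicit constants in \eqref{eq:mean}, and Zhang and Wei \cite{ZW} reduced them; see \cite{BK,SL} for later refinements. The order of \eqref{eq:mean} is sharp, so the Gaussian term governs the sample mean only for $t\lesssim n^{\theta/(2-\theta)}$.

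Zhang and Wei make two further proposals. The first is to estimate the norm from the data. The second is to classify estimators, rather than sums, by their tail behavior on a range $0<t<A$. Putting these together raises a question. An estimator that knows $v$ can replace $t^{1/\theta}/n$ in \eqref{eq:mean} by the much smaller $(t/n)^{1/\theta}$ (Remark \ref{rem:known}). \emph{How much of this gain survives when $v$ has to be learned from the same sample?}

The closest earlier work is that of Devroye, Lerasle, Lugosi and Oliveira \cite{DLLO}, who measure errors in units of the standard deviation. They show that one estimator can be sub-Gaussian up to $t\asymp n$ if the variance, or a bound on a standardized higher moment, is known. They also show that no growing range is possible over all laws of finite variance. Oliveira, Orenstein and Rico \cite{OOR} prove that, under a bound on a standardized moment, the mean trimmed by a suitable number $k$ of points is sub-Gaussian for all $t\le k$. Optimal constants at one prescribed level are studied in \cite{Catoni,LV,PZ}, and confidence intervals with unknown variance in \cite{HMN}. Mies \cite{Mies} shows that Orlicz norms cannot be estimated uniformly. These results do not settle our question, since the sub-Weibull class has neither a known scale nor bounded standardized moments. The answer lies strictly between the sample mean and the estimator that knows $v$. Our contributions are as follows.

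\begin{itemize}
\item[(i)] Theorem \ref{thm:main} gives the asymptotically exact trade-off between ordinary and high confidence, over all estimators and uniformly over all higher levels. It covers both $\|\cdot\|_{\psi_\theta}$ and the moment-based norm $\|\cdot\|_{\varphi_\theta}$ of \cite{ZW}.
\item[(ii)] Theorem \ref{thm:complete} shows, for every $n$, that trimmed means form a complete class up to an absolute constant. The trimmed mean that dominates a given estimator depends neither on the confidence level nor on the norm.
\item[(iii)] Theorem \ref{thm:range} finds the longest sub-Gaussian range, with its constant. For $\theta=1/2$ it has order $n^{2/3}(\log n)^{-4/3}$, against $n^{1/3}$ for the sample mean and $n$ for a known norm.
\item[(iv)] Theorem \ref{thm:cov} finds the order of the corresponding range for covariance matrices.
\end{itemize}
All proofs are in the Appendix. Constants implied by $\lesssim$ and $\asymp$ may depend on $\theta$.

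\section{Sharpest Concentrations for Sub-Weibull Mean Estimators}

\subsection{Properties of sub-Weibull norms and trimmed means}

Unless stated otherwise, $0<\theta<1$ and $\|\cdot\|$ denotes either one of the following two functionals. As usual we call them norms, although they are only quasi-norms.

\begin{definition}[Sub-Weibull norms, Definitions 1 and 4 in \cite{ZW}]
\[
\|X\|_{\psi_\theta}=\inf\{v>0:\E e^{|X/v|^\theta}\le2\},\qquad
\|X\|_{\varphi_\theta}=\sup_{j=1,2,\dots}\big(\E|X|^{\theta j}/j!\big)^{1/(\theta j)} .
\]
For the chosen norm, put $\sigma_\theta^2=\sup\{\E X^2:\E X=0,\ \|X\|\le1\}$.
\end{definition}

For example, if the norm is $\varphi_\theta$ and $2/\theta$ is an integer, then $\sigma_\theta^2=(2/\theta)!$, attained by the symmetric Weibull law.

\begin{lemma}\label{lem:norm}
{\rm(a)} $\|X\|_{\varphi_\theta}\le\|X\|_{\psi_\theta}$, and $\|X\|\le1$ implies $\E e^{\gamma|X|^\theta}\le1/(1-\gamma)$ for $0\le\gamma<1$.

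{\rm(b)} If $\|X\|<1$, $Y_m\to X$ in law and $\E e^{|Y_m|^\theta}\to\E e^{|X|^\theta}$, then $\|Y_m\|\le1$ for large $m$.

{\rm(c)} For each $0<\sigma<\sigma_\theta$ there is a bounded centered $X$ with $\E X^2=\sigma^2$ and $\|X\|<1$.
\end{lemma}

Throughout, $X_1,\dots,X_n$ are i.i.d.\ copies of $X$ and $\mu=\E X$. An \emph{estimator} $T$ is any measurable function of the sample; no equivariance is assumed. The best concentration inequality that $T$ satisfies is recorded by its radius.

\begin{definition}[Radius of an estimator]\label{def:R}
For $t>0$, let $R(T,t)$ be the smallest $r\ge0$ such that
\[
\pr\big(|T-\mu|>r\|X-\mu\|\big)\le e^{-t}\quad\text{for every law with }\|X\|<\infty .
\]
If there is no such $r$, put $R(T,t)=\infty$.
\end{definition}

The radius is non-decreasing in $t$. The norm is unknown in the sense that the same $T$ must serve laws of every scale. With $X_{(1)}\le\dots\le X_{(n)}$ the order statistics, the trimmed means are
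\[
\hat\mu_k=\frac1{n-2k}\sum_{i=k+1}^{n-k}X_{(i)},\qquad 0\le k<n/2 .
\]
We need them at levels $t$ much larger than $k$, where trimming no longer removes all the outliers. The tool for this is Stechkin's inequality with its sharp constant \cite[Theorem 2.5]{FR}: for $y_1\ge\dots\ge y_n\ge0$ and $j\ge1$,
\begin{equation}\label{eq:stechkin}
\sum_{i>j}y_i\le c_\theta\, j^{1-1/\theta}\Big(\sum_{i=1}^ny_i^\theta\Big)^{1/\theta},\qquad c_\theta:=\theta(1-\theta)^{1/\theta-1}.
\end{equation}
Write $[x]_a=\max\{-a,\min\{x,a\}\}$.

\begin{lemma}\label{lem:det}
For $a>0$ let $U=\frac1n\sum_i[X_i]_a$ and $V=\sum_i|X_i|^\theta1\{|X_i|>a\}$. Let $nH_j$ be the sum of the $j$ largest values of $|[X_i]_a|$. Then for $1\le j<n/2$,
\[
\Big(1-\frac{2j}n\Big)|\hat\mu_j-U|\le H_j+\frac jn|U|+c_\theta\,\frac jn\Big(\frac Vj\Big)^{1/\theta}.
\]
\end{lemma}

The lower bounds use two standard changes of measure. Part (b) is a Bernoulli version of the Poisson comparison in \cite[Section 4.5]{DLLO}. We write $\pr_p$ for the law of an i.i.d.\ Bernoulli$(p)$ sample.

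\begin{lemma}\label{lem:change}
{\rm(a)} Let $W=\operatorname{Var}_Q\log(dQ/dP)$. If $Q^n(E)\ge c>0$, then
\[
P^n(E)\ge\frac c2\exp\big\{-n\KL(Q\|P)-\sqrt{2nW/c}\big\}.
\]
{\rm(b)} Let $1/n\le p\le u\wedge1$ and $p'=pe^{-u/p}$. If $\pr_p(T\ge p/2)\ge1/2$, then $\pr_{p'}(T-p'>p/8)>e^{-4nu}$.
\end{lemma}

\subsection{Main results: the exact trade-off between confidence levels}

For small $q>0$ put
\[
k=\lceil nq\rceil,\quad \ell=\lceil nq^{5/4}\rceil,\quad m=\lceil nq^{1/2}\rceil,\quad \Delta=q^{3/4}\big(X_{(n-m)}-X_{(m+1)}\big),
\]
and define
\begin{equation}\label{eq:est}
\tilde\mu_q=\hat\mu_k+[\hat\mu_\ell-\hat\mu_k]_\Delta .
\end{equation}
This estimator moves from $\hat\mu_k$ towards the less biased $\hat\mu_\ell$ by at most $\Delta$, in the manner of the limited translation rules of \cite{EM}. It is location and scale equivariant, and $q$ is its only parameter.

Define $z(t)\ge0$ by $\pr(|N|>z(t))=e^{-t}$, where $N$ is standard normal. Recall that $\sqrt{2t}-z(t)$ is nonnegative and bounded.

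\begin{theorem}[Sharpest concentration with an unknown norm]\label{thm:main}
Fix $0<\theta<1$ and $t_0>0$. Let $b=b_n\to0$ with $\liminf\sqrt n\,b>0$. Put $q=b/\log^{1/\theta}(1/b)$, $w=c_\theta q^{1-1/\theta}$ and
\[
G(t)=\max_{0\le s\le t}\Big\{\frac{\sigma_\theta\,z(t-s)}{\sqrt n}+w\Big(\frac sn\Big)^{1/\theta}\Big\}.
\]
The following hold as $n\to\infty$, uniformly in $t\in[t_0,\infty)$.
\begin{itemize}
\item[\rm(a)] Every sequence of estimators with $R(T_n,t_0)\le(1+o(1))b$ satisfies
\[
R(T_n,t)\ge(1-o(1))\,G(t).
\]
\item[\rm(b)] The estimator \eqref{eq:est} satisfies
\[
R(\tilde\mu_q,t)\le(1+o(1))\max\{b,G(t)\}.
\]
\item[\rm(c)] For every sequence of estimators with $R(T_n,t_0)\to0$, the choice $b=R(T_n,t_0)$ is allowed and gives $R(\tilde\mu_q,t)\le(1+o(1))R(T_n,t)$.
\end{itemize}
\end{theorem}

\begin{remark}
The obstruction is a sample with a fraction $p$ of its points at a distant location $x$. Such a sample is typical for a law of norm about $x/\log^{1/\theta}(1/p)$. Accuracy $b$ under that law forces the estimate to be at least about $(p-q)x$. The same sample also occurs, with probability about $e^{-npx^\theta}$, under a law of norm one and mean near zero. Maximizing $(p-q)x$ subject to $npx^\theta=s$ gives $p=q/(1-\theta)$ and the value $w(s/n)^{1/\theta}$. The rest of the exponent, $t-s$, pays for a Gaussian deviation of the other points.
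\end{remark}

\begin{remark}
The proof also gives $R(\hat\mu_k,t)\le(1+o(1))\{b+G(t)\}$ for the plain trimmed mean. The correction in \eqref{eq:est} serves only to turn this sum into a maximum.
\end{remark}

\subsection{Finite samples and general norms}

If exact constants are not required, Theorem \ref{thm:main}(c) holds for each $n$ and far beyond the sub-Weibull class.

\begin{definition}[Symmetric norm]
A norm on the random variables of an atomless probability space, with values in $[0,\infty]$ and $\|1\|=1$, is symmetric if it depends only on the law of $|X|$, is monotone in $|X|$, and is not increased by conditional expectations.
\end{definition}

Examples are the $L^r$ norms and the normalized Orlicz and Lorentz norms. Definition \ref{def:R} applies to each of them. For a symmetric norm, let $h(u)=1/\|1_E\|$, where $\pr(E)=u\in(0,1]$. For $u>0$ and $0<q\le1$ put
\begin{align*}
\omega(u)&=\sup\{\E[|Y|Z]:\ \|Y\|\le1,\ 0\le Z\le1,\ \E Z^2\le u\},\\
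\rho_q(u)&=\omega(u)+q\,h(q)+\sup_{q\le p\le u\wedge1}p\,h\big(pe^{-u/p}\big),
\end{align*}
where an empty supremum is zero. The first term of $\rho_q$ is the error at a single known level, and plays the role of the moduli in \cite{DL,DLSV}. The second is the bias from ignoring a fraction $q$ of the data. The third is the effect of outliers that are too numerous to ignore.

\begin{lemma}\label{lem:sym}
Let $\|\cdot\|$ be symmetric, $\|X\|\le1$ and $0<u\le1$.
\begin{itemize}
\item[\rm(a)] $h$ is non-increasing, $uh(u)$ is non-decreasing, and $uh(u)\le\omega(u)$.
\item[\rm(b)] $\pr(|X|>h(u))\le u$ and $\E[|X|1\{|X|>h(u)\}]\le uh(u)$.
\item[\rm(c)] $\E\min\{X^2,a_0^2\}\le a_0^2u$ for $a_0=\omega(u)/u$.
\item[\rm(d)] $\rho_q$ is non-decreasing, and $\rho_{\lambda q}(\lambda s)\le\lambda\rho_q(s)$ for $s>0$ and $1\le\lambda\le1/q$.
\end{itemize}
\end{lemma}

\begin{theorem}[Trimmed means form a complete class]\label{thm:complete}
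Let $n\ge1$.
\begin{itemize}
\item[\rm(a)] For $0\le k\le n/4$, all symmetric norms and all $t\ge1$, $R(\hat\mu_k,t)\le76\,\rho_{(k+1)/n}(3t/n)$.
\item[\rm(b)] For every estimator $T$ there is $q\in[1/n,1]$ such that $R(T,t)\ge\frac1{40}\rho_q(t/(4n))$ for all symmetric norms and all $t\ge1$.
\item[\rm(c)] For every estimator $T$ there is an integer $0\le k<n/2$ such that
\[
R(\hat\mu_k,t)\le10^5\,R(T,t)\quad\text{for all symmetric norms and all }t\ge1 .
\]
\end{itemize}
\end{theorem}

The numerical constants have not been optimized. Both sides in (c) are evaluated at the same confidence level. For sub-Weibull norms the bounds take the following form.

\begin{corollary}\label{cor:finite}
For either sub-Weibull norm with $0<\theta<1$, let
\[
r_q(t)=\sqrt{\frac tn}+q\log^{1/\theta}\Big(\frac eq\Big)+q^{1-1/\theta}\Big(\frac tn\Big)^{1/\theta}.
\]
Then $R(\hat\mu_k,t)\lesssim r_{(k+1)/n}(t)$ for $0\le k\le n/4$ and $t\ge1$. Conversely, for every estimator $T$ there is $q\in[1/n,1]$, the same for all $\theta$, such that $R(T,t)\gtrsim r_q(t)$ for all $t\ge1$.
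\end{corollary}

The case $k=0$ is \eqref{eq:mean}.

\begin{remark}[Known norm]\label{rem:known}
Suppose that a bound $v\ge\|X-\mu\|$ is known. For each integer $j\ge1$, Corollary \ref{cor:finite} with $k=j\wedge\lfloor n/4\rfloor$ gives a computable closed interval $I_j$ that misses $\mu$ with probability at most $e^{-j}$ and has length $\lesssim v\{\sqrt{j/n}+(j/n)^{1/\theta}\}$. Following \cite[Section 4.2]{DLLO}, take the midpoint of $\bigcap_{j\ge j_0}I_j$ for the least $j_0$ making this set nonempty. If $\mu\in I_j$ for all $j\ge j_1$, the midpoint lies in $I_{j_1}$. Its error is therefore $\lesssim v\{\sqrt{t/n}+(t/n)^{1/\theta}\}$ at every level $t\ge1$. This is the form of the bound displayed in \cite[Proposition 3]{ZW}. Since $w\to\infty$, Theorem \ref{thm:main}(a) shows that for $\theta<1$ it cannot hold for any estimator that is not given $v$, the sample mean included.
\end{remark}

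\section{Statistical Applications}

\subsection{The longest sub-Gaussian range}

In the terminology of \cite[Definition 5]{ZW}, an estimator is $(A,B\|X-\mu\|,C)$-$\operatorname{subW}(2)$ if
\begin{equation}\label{eq:subG}
\pr\Big(|T-\mu|\le B\|X-\mu\|\sqrt{t/n}\Big)\ge1-Ce^{-t}\quad\text{for all }t\in(0,A).
\end{equation}
Let $A_n(B,C)$ be the supremum of those $A$ for which one estimator satisfies \eqref{eq:subG} under every sub-Weibull law of index $\theta$.

\begin{theorem}\label{thm:range}
Let $0<\theta<1$, $B>\sqrt2\sigma_\theta$ and $C>1$. Put $\Lambda=\min_{0<y\le1}y^{-1/\theta}\{B-\sigma_\theta\sqrt{2(1-y)}\}$. Then, as $n\to\infty$,
\[
A_n(B,C)\sim\Big(\frac\Lambda{c_\theta}\Big)^{\frac{2\theta}{2-\theta}}\big(B^2\log C\big)^{\frac{1-\theta}{2-\theta}}\Big(\frac2{\log n}\Big)^{\frac{2(1-\theta)}{\theta(2-\theta)}}\;n^{\frac1{2-\theta}} .
\]
\end{theorem}

The estimators that approach this range are of the form \eqref{eq:est}, with $k$ of order $\sqrt n/\log^{1/\theta}n$. They thus remain sub-Gaussian polynomially beyond the level $t=k$.

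\begin{example}
For $\theta=1/2$ we have $c_\theta=1/4$ and
\[
A_n(B,C)\sim\big(256\,\Lambda^2B^2\log C\big)^{1/3}\,n^{2/3}(\log n)^{-4/3}.
\]
As $\theta\downarrow0$, the exponent $\theta/(2-\theta)$ of the sample mean tends to $0$, while the optimal exponent stays above $1/2$.
\end{example}

\subsection{The Bai--Yin rate with an unknown norm}

Here $0<\theta<2$. Let $\bm Y_1,\dots,\bm Y_n$ be i.i.d.\ centered vectors in $\R^d$ with covariance matrix $\Sigma$ and
\[
K=\sup_{\bm x\in S^{d-1}}\|\langle\bm Y_1,\bm x\rangle\|_{\psi_\theta}<\infty .
\]
For the sample covariance matrix, \cite[Theorem 4]{ZW} adds a Weibull term to the Bai--Yin rate. We ask up to which level the rate $K^2\sqrt{(d+t)/n}$ alone can be achieved.

Fix a $1/4$-net $\mathcal N$ of $S^{d-1}$ with at most $9^d$ points. Let $\hat\mu_k(\bm x)$ be the trimmed mean of the values $\langle\bm Y_i,\bm x\rangle^2$. Let $\hat\Sigma_k$ minimize $\max_{\bm x\in\mathcal N}|\bm x^\top S\bm x-\hat\mu_k(\bm x)|$ over symmetric $S$, with ties broken by least Frobenius norm. Trimming in each direction is an established construction \cite{LM,OR}. What is new here is the choice of $k$ and its optimality across confidence levels.

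\begin{theorem}\label{thm:cov}
Let $d=o(n)$, and put
\[
q=\frac{\sqrt{d/n}}{\log^{2/\theta}(n/d)},\qquad k=\lfloor nq\rfloor,\qquad
\tau=n^{\frac2{4-\theta}}\,d^{\frac{2-\theta}{4-\theta}}\,\{\log(n/d)\}^{-\frac{4(2-\theta)}{\theta(4-\theta)}} .
\]
For $B>0$ consider the guarantee
\begin{equation}\label{eq:BY}
\pr\Big(\|\hat\Sigma-\Sigma\|_{\rm op}\le BK^2\sqrt{(d+t)/n}\Big)\ge1-e^{-t}\quad\text{for all such laws and all }1\le t\le A .
\end{equation}
For large $n$ the following hold.
\begin{itemize}
\item[\rm(a)] $\hat\Sigma_k$ satisfies \eqref{eq:BY} with $A=\tau$ and with $B$ depending only on $\theta$.
\item[\rm(b)] For each fixed $B$, an estimator satisfying \eqref{eq:BY} must have $A\le C\tau$, where $C$ depends only on $\theta$ and $B$.
\end{itemize}
\end{theorem}

\section{Conclusions}

When the sub-Weibull norm is unknown, the accuracy of an estimator at one ordinary confidence level determines the best guarantee it can have at all higher levels. A corrected trimmed mean attains this guarantee with the exact asymptotic constant. Plain trimmed means attain it up to an absolute constant for every sample size and every symmetric norm.

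Our results concern i.i.d.\ data. The corresponding trade-off for weighted or non-identically distributed observations remains open, as does the best constant in Theorem \ref{thm:complete}(c). The estimator in Theorem \ref{thm:cov} uses a net of exponential size, and it would be useful to reach the same range in polynomial time.

\section{Appendix}

\subsection{}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
(a) Expand $\E e^{\gamma|X|^\theta}=1+\sum_{j\ge1}\gamma^j\E|X|^{\theta j}/j!$. If $\|X\|_{\psi_\theta}\le1$, taking $\gamma=1$ shows that every $\E|X|^{\theta j}/j!$ is at most one, that is, $\|X\|_{\varphi_\theta}\le1$. In the latter case the series is at most $1/(1-\gamma)$.

(b) For $\psi_\theta$ this follows from $\E e^{|X|^\theta}<2$. For $\varphi_\theta$, we have $\E e^{|X|^\theta}<\infty$, and the assumptions make $e^{|Y_m|^\theta}$ uniformly integrable for large $m$. Hence $\E|Y_m|^{\theta j}/j!\to\E|X|^{\theta j}/j!$ for each $j$. The sums over $j$ also converge, so by Scheff\'e's lemma the convergence is uniform in $j$. All the limits are at most $\|X\|^\theta<1$.

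(c) Take a centered $X$ with $\|X\|<1$ and $\E X^2>\sigma^2$. By dominated convergence and (b), $[X]_m-\E[X]_m$ has norm at most one and variance above $\sigma^2$ for large $m$. Rescale it to variance $\sigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}]
Clipping preserves order. Let $S^+$ and $S^-$ be the sums of the $j$ largest and the $j$ smallest clipped values. Then $S^-\le jU\le S^+$ and $|S^\pm|\le nH_j$. The retained clipped values have sum $(n-2j)U+(jU-S^+)+(jU-S^-)$. The last two brackets have opposite signs, so their sum is at most $j|U|+nH_j$ in absolute value.

Removing the clipping adds $\sum(X_i-a)_+-\sum(-X_i-a)_+$, where both sums run over the retained points. Each of the two nonnegative sums omits its $j$ largest terms. By \eqref{eq:stechkin} each is at most $c_\theta j^{1-1/\theta}V^{1/\theta}$, and so is the absolute value of their difference. Divide by $n$.
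\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:change}]
(a) By Chebyshev's inequality, $\log(dQ^n/dP^n)\le n\KL(Q\|P)+\sqrt{2nW/c}$ on a subset of $E$ of $Q^n$-probability at least $c/2$. Integrate $dP^n/dQ^n$ over this subset.

(b) We have $\KL(\pr_p\|\pr_{p'})\le np\log(p/p')=nu$. For $E=\{T\ge p/2\}$, data processing gives $\pr_p(E)\log(1/\pr_{p'}(E))\le nu+\log2$. Hence $\pr_{p'}(E)\ge e^{-2nu}/4>e^{-4nu}$, because $nu\ge1$. On $E$ we have $T-p'\ge p/2-p/e>p/8$.
\end{proof}

\subsection{}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Uniformity in $t$ follows once each bound is proved along an arbitrary sequence $t=t_n\ge t_0$, and we may pass to subsequences freely. Put $L=\log(1/q)$. Then $b\sim qL^{1/\theta}$, $w\to\infty$ and $nq^{5/4}\to\infty$. Fix a small $\varepsilon>0$.

\medskip
\noindent(a) Fix $0<\sigma<\sigma_\theta$ and let $F_0$ be the law from Lemma \ref{lem:norm}(c). For small $|\eta|$ let $F_\eta(dy)=(1+\eta y)F_0(dy)$. This law has mean $\eta\sigma^2$, and its centered norm is at most one by Lemma \ref{lem:norm}(b). As $\eta\to0$,
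\begin{equation}\label{eq:tilt}
\KL(F_0\|F_\eta)=(1+o(1))\,\eta^2\sigma^2/2,\qquad \sup\big|\log(dF_0/dF_\eta)\big|=O(|\eta|).
\end{equation}
Let $s$ attain the maximum defining $G(t)$. Along a subsequence, one of two cases occurs.

\emph{Case 1: $w(s/n)^{1/\theta}=o(\sqrt{t/n})$.} Then $G(t)\sim\sigma_\theta z(t)/\sqrt n$. Since $w(t/n)^{1/\theta}\le G(t)$ and $w\to\infty$, we have $t=o(n)$.

Suppose that $t\to t_\infty<\infty$. The model $(F_\eta)$ is differentiable in quadratic mean at $0$ with information $\sigma^2$. The local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}, applied to the loss $1\{|y|>r\}$, gives
\begin{equation}\label{eq:LAM}
\sup_{I\subset\R\text{ finite}}\liminf_n\max_{g\in I}F^n_{g/\sqrt n}\big(|\sqrt n\,T_n-g\sigma^2|>r\big)\ge\pr(\sigma|N|>r).
\end{equation}
For $r<\sigma z(t_\infty)$ the right side exceeds $e^{-t_\infty}$. Hence $\liminf\sqrt nR(T_n,t)\ge\sigma z(t_\infty)$.

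Suppose instead that $t\to\infty$, and let $\eta=(1-\varepsilon)\sqrt{2t/n}/\sigma$. If $F_0^n(T_n\ge0)\ge1/2$, then \eqref{eq:tilt} and Lemma \ref{lem:change}(a) give $F^n_{-\eta}(T_n\ge0)>e^{-t}$ for large $n$. Otherwise they give $F^n_\eta(T_n<0)>e^{-t}$. Either way $R(T_n,t)\ge\eta\sigma^2\ge(1-\varepsilon)\sigma z(t)/\sqrt n$.

\emph{Case 2: $w(s/n)^{1/\theta}\ge c\sqrt{t/n}$ for some $c>0$.} Using $t\ge s$, we get $s/(nq)\ge c'q^{-\theta/(2-\theta)}$ for some $c'>0$. In particular $s/(nqL)\to\infty$ and $t\to\infty$.

If $t=o(n)$, take $\eta=(1-\varepsilon)\sqrt{2(t-s)/n}/\sigma$. If $t/n$ stays bounded away from zero, take $\eta=0$ and note that $\sqrt{t/n}=o(w(t/n)^{1/\theta})=o(G(t))$. In both situations $\eta\to0$ and
\begin{equation}\label{eq:eta}
\eta\sigma^2\ge(1-\varepsilon)\sigma z(t-s)/\sqrt n-o(G(t)).
\end{equation}
Define
\begin{gather*}
p=\frac q{1-\theta},\qquad x=\Big(\frac{(1-\varepsilon)s}{np}\Big)^{1/\theta},\qquad p'=pe^{-x^\theta},\\
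Q=(1-p)F_0+p\,\delta_x,\qquad P=(1-p')F_{-\eta}+p'\delta_x .
\end{gather*}
Since $x^\theta/L\to\infty$, the point $x$ eventually lies outside the support of $F_0$.

The mean of $Q$ is $px$. Let $v=x/\log^{1/\theta}(1/(2p))$. Then $v\to\infty$ and $px/v\to0$, so
\[
\E_Q\exp(|X-px|^\theta/v^\theta)\le1+o(1)+pe^{(x/v)^\theta}=3/2+o(1).
\]
By Lemma \ref{lem:norm}(a), either centered norm of $Q$ is at most $v$ for large $n$. As $bv\sim qx$, the hypothesis on $T_n$ provides an event
\[
E=\{T_n\ge(1-o(1))(p-q)x\}\quad\text{with}\quad Q^n(E)\ge1-e^{-t_0}.
\]
A direct calculation gives $(p-q)x=(1-\varepsilon)^{1/\theta}w(s/n)^{1/\theta}$.

The mean of $P$ is $\mu_P=-(1-p')\eta\sigma^2+p'x$. It tends to zero, and $p'x=o(qx)$. The atom at $x$ contributes at most $pe^{|\mu_P|^\theta}\to0$ to $\E_Pe^{|X-\mu_P|^\theta}$. By Lemma \ref{lem:norm}(b), the centered norm of $P$ is at most one for large $n$.

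The function $\log(dQ/dP)$ equals $x^\theta$ at $x$, and equals $\log\frac{1-p}{1-p'}+\log(dF_0/dF_{-\eta})$ elsewhere. Since $p'<p$, \eqref{eq:tilt} gives, for large $n$,
\begin{align*}
n\KL(Q\|P)&\le npx^\theta+(1+o(1))n\eta^2\sigma^2/2\le(1-\varepsilon)t,\\
nW&\le npx^{2\theta}+O(np^2+n\eta^2)\le s^2/(np)+O(t)=o(t^2).
\end{align*}
By Lemma \ref{lem:change}(a), $P^n(E)>e^{-t}$ for large $n$. Bounding $T_n-\mu_P$ from below on $E$ yields
\[
R(T_n,t)\ge(1-o(1))\big\{\eta\sigma^2+(1-\varepsilon)^{1/\theta}w(s/n)^{1/\theta}\big\}.
\]
Now use \eqref{eq:eta}. In both cases, letting $\varepsilon\downarrow0$ and $\sigma\uparrow\sigma_\theta$ proves (a).

\medskip
\noindent(b) The error is zero for degenerate laws. By equivariance it suffices to treat an arbitrary sequence of laws with mean zero and norm one. We may assume that their variances $\sigma_n^2$ converge to some $\sigma^2\le\sigma_\theta^2$, and that $t\to t_\infty\in[t_0,\infty]$. We show that, for large $n$ and with probability at least $1-e^{-t}$,
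\begin{equation}\label{eq:goal}
|\tilde\mu_q|\le(1+O(\varepsilon)+o(1))\max\{b,G(t)\},
\end{equation}
where the constant in $O(\varepsilon)$ depends only on $\theta$. Call an event \emph{negligible} if its probability is $o(e^{-t})$.

Use the notation of Lemma \ref{lem:det} with $a=L^{2/\theta}$, and put $U^\circ=U-\E U$. Since $a^\theta=L^2$, Lemma \ref{lem:norm}(a) gives $\E U=o(q^2)$ and $\E[e^{\gamma|X|^\theta}1\{|X|>a\}]=o(q^2)$ for every fixed $\gamma<1$. With $D=[X]_a-\E[X]_a$ we have
\[
\E e^{\lambda D+\gamma|X|^\theta1\{|X|>a\}}\le1+\tfrac12\lambda^2\sigma_n^2e^{2|\lambda|a}+e^{2|\lambda|a}\,\E\big[(e^{\gamma|X|^\theta}-1)1\{|X|>a\}\big].
\]
Thus, if $\lambda a\to0$ and $\gamma\in[0,1)$ is fixed,
\begin{equation}\label{eq:mgf}
\log\E\exp(\lambda nU^\circ+\gamma V)\le(1+o(1))\,n\lambda^2\sigma_n^2/2+o(nq^2),
\end{equation}
and the last term is absent when $\gamma=0$.

\emph{Case 1: $t\le\ell$.} By \eqref{eq:mgf} with $\lambda=0$ and $\gamma=1/2$, the event $V>5\ell$ is negligible. Let $a_1=((1+\varepsilon)L)^{1/\theta}$ and $N_1=\#\{i:|X_i|>a_1\}$. Lemma \ref{lem:norm}(a) gives $\E N_1=O(nq^{1+\varepsilon/2})$. Since $\E e^{N_1}\le e^{2\E N_1}$, the event $N_1>2\E N_1+2\ell$ is negligible too. Outside these two events,
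\[
H_k\le(ka_1+aN_1)/n\le(1+o(1))(1+\varepsilon)^{1/\theta}b,
\]
and Lemma \ref{lem:det} gives
\begin{equation}\label{eq:two}
|\hat\mu_\ell-U|=O(a\ell/n)=o(b),\qquad|\hat\mu_k-U|\le(1+o(1))(1+\varepsilon)^{1/\theta}b+O(q)|U| .
\end{equation}
Next, for every $\sigma'>\sigma$,
\begin{equation}\label{eq:clt}
\limsup_n\,e^t\,\pr\big(|U^\circ|>\sigma'z(t)/\sqrt n\big)<1 .
\end{equation}
For $t_\infty<\infty$ this follows from Lyapunov's central limit theorem, or from Chebyshev's inequality if $\sigma=0$. For $t_\infty=\infty$ apply \eqref{eq:mgf} with $\gamma=0$ and $\lambda=\pm z(t)/(\sigma'\sqrt n)$, for which $\lambda a=O(q^{5/8}a)\to0$. The resulting Chernoff bound is $2\exp\{-(2-\sigma^2/\sigma'^2-o(1))t\}=o(e^{-t})$.

If $\sigma=0$, take $\sigma'=\varepsilon\sigma_\theta$. Since $\tilde\mu_q$ lies between $\hat\mu_k$ and $\hat\mu_\ell$, \eqref{eq:two} and \eqref{eq:clt} prove \eqref{eq:goal}.

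If $\sigma>0$, then $\E X_+=\E X_-\ge\sigma_n^4/(2\E|X|^3)$ is bounded away from zero. By the Paley--Zygmund inequality there is $c>0$ with $\pr(X>c)\ge c$ and $\pr(X<-c)\ge c$. As $m=o(n)$, we have $\Delta\ge2cq^{3/4}$ except with probability exponentially small in $n$, which is negligible. By \eqref{eq:two}, $|\hat\mu_k-\hat\mu_\ell|=O(qa)=o(q^{3/4})$. Hence $\tilde\mu_q=\hat\mu_\ell$ outside a negligible event. Now \eqref{eq:two} and \eqref{eq:clt} with $\sigma'=(1+\varepsilon)\sigma_\theta$ prove \eqref{eq:goal}.

\emph{Case 2: $t>\ell$.} Here $t\to\infty$, $nq^2=o(t)$ and $G(t)\gtrsim\sqrt{t/n}\ge q^{5/8}$. At most $m$ of the $|X_i|$ exceed $\max\{a,(V/m)^{1/\theta}\}$. Therefore
\[
\Delta\le2q^{3/4}a+2q^{3/4-1/(2\theta)}(V/n)^{1/\theta}=o(G(t))+o(w)(V/n)^{1/\theta}.
\]
Lemma \ref{lem:det} with $j=k$, together with $qa=o(G(t))$, gives the deterministic bound
\begin{equation}\label{eq:large}
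|\tilde\mu_q|\le|U^\circ|+(1+o(1))\,w(V/n)^{1/\theta}+o(G(t)).
\end{equation}
Fix $\gamma<1$ with $\gamma(1+\varepsilon/2)>1$. By \eqref{eq:mgf} with $\lambda=0$, the event $V>(1+\varepsilon)t$ is negligible.

If $t/n\ge a^{-3}$, then $|U^\circ|\le2a=o(w(t/n)^{1/\theta})$, because $w$ grows like a power of $1/q$ and $a$ is a power of $L$. So \eqref{eq:large} proves \eqref{eq:goal}.

If $t/n<a^{-3}$, then $a\sqrt{t/n}\to0$. Put $V'=n(U^\circ)^2/(2\sigma_\theta^2)$. For fixed $x,y\ge0$, \eqref{eq:mgf} with $\lambda=\pm\sqrt{2xt/n}/\sigma_\theta$ gives
\[
\pr(V'\ge xt,\ V\ge yt)\le2\exp\{-(x+\gamma y-o(1))t\}.
\]
The set $\{x,y\ge0:x+y>1+\varepsilon\}$ is covered by finitely many upper quadrants with corners on the segment $\{x,y\ge0:x+y=1+\varepsilon/2\}$. Hence $V'+V\le(1+\varepsilon)t$ outside a negligible event, and then
\[
|U^\circ|+w(V/n)^{1/\theta}\le(1+\varepsilon)^{1/\theta}\max_{0\le s\le t}\Big\{\sigma_\theta\sqrt{2(t-s)/n}+w(s/n)^{1/\theta}\Big\}.
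\]
The maximum is $G(t)+O(n^{-1/2})=(1+o(1))G(t)$. With \eqref{eq:large}, this proves \eqref{eq:goal} and hence (b).

\medskip
\noindent(c) Inequality \eqref{eq:LAM} holds for all estimators and gives $\liminf\sqrt nR(T_n,t_0)>0$, so this choice of $b$ is allowed. Monotonicity gives $R(T_n,t)\ge b$ for $t\ge t_0$. Combine this with (a) and (b).
\end{proof}

\subsection{}

\begin{proof}[Proof of Lemma \ref{lem:sym}]
Let $\pr(E)=u$. Conditioning $|X|1_E$ on $E$ and its complement gives
\begin{equation}\label{eq:avg}
\E[|X|1_E]\le uh(u)\|X\| .
\end{equation}
(a) Monotonicity of the norm shows that $h$ is non-increasing. Applying \eqref{eq:avg} to the indicator of a subset of $E$ shows that $uh(u)$ is non-decreasing. The choice $Y=h(u)1_E$, $Z=1_E$ gives $uh(u)\le\omega(u)$.

(b) By \eqref{eq:avg}, the event $\{|X|>h(u)\}$ contains no set of probability $u$. It is therefore contained in such a set, and \eqref{eq:avg} gives the second claim.

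(c) Let $Z=\min\{|X|/a_0,1\}$ and write $\E Z^2=\lambda u$. If $\lambda>1$, then $Z/\sqrt\lambda$ is allowed in the definition of $\omega(u)$. This gives $a_0\lambda u\le\E[|X|Z]\le\sqrt\lambda\,a_0u$, a contradiction.

(d) Monotonicity follows from (a). Dividing $Z$ by $\sqrt\lambda$ gives $\omega(\lambda s)\le\sqrt\lambda\,\omega(s)$. For the other two terms, substitute $p=\lambda p_1$ and use that $h$ is non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
We repeatedly use $h(u/\lambda)\le\lambda h(u)$ for $\lambda\ge1$, and $\|X-\E X\|\le2\|X\|$.

\medskip
\noindent(a) Assume $\mu=0$ and $\|X\|=1$. Put $q=(k+1)/n$ and $u=t/n$. We show that
\begin{equation}\label{eq:five}
\pr\big(|\hat\mu_k|>76\rho_q(u)\big)\le5e^{-t}.
\end{equation}
Replacing $t$ by $3t$ then proves (a). Let $\bar u=u\wedge1$, $r=q\vee\bar u$, $a=h(e^{-2}r)$ and $M=h(qe^{-1-u/q})$. Let $J$ be the supremum in the definition of $\rho_q(u)$.

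\emph{Step 1: the clipped observations.} If $u\le1$, then $a\le e^2\omega(u)/u$, and Lemma \ref{lem:sym}(c) gives $\E([X]_a)^2\le e^4\omega(u)^2/u$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
\Big|\frac1n\sum_i[X_i]_a-\E[X]_a\Big|\le\sqrt{2u\,\E([X]_a)^2}+\tfrac23au\le3e^2\omega(u).
\]
If $u>1$, the left side is at most $2a\le2e^2\omega(u)$ surely. Lemma \ref{lem:sym}(b) gives $|\E[X]_a|\le rh(r)$. Deleting $2k$ clipped terms changes their sum by at most $2ka\le2e^2nrh(r)$.

\emph{Step 2: the retained observations beyond $\pm a$.} By Lemma \ref{lem:sym}(b) we may realize the sample so that $|X_i|\le h(\xi_i)$, with $\xi_i$ i.i.d.\ uniform on $(0,1)$. The probability that at least $k+1$ of the $\xi_i$ are below $qe^{-1-u/q}$ is at most
\[
\binom n{k+1}\big(qe^{-1-u/q}\big)^{k+1}\le e^{-t}.
\]
Outside this event every retained observation has $|X_i|\le M$. If $u\le q$, then $M\le a$, and clipping changes none of them.

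Suppose that $u>q$, so that $r=\bar u$. Put $W_i=(\log(\bar u/\xi_i))_+$. If $|X_i|>a$, then $W_i>0$, and in that case
\begin{equation}\label{eq:linear}
\min\{h(\xi_i),M\}\le J\big(1/\bar u+eW_i/u\big).
\end{equation}
To see this, note that $h(\bar ue^{-u/p})\le J/p$ for all $p\in[q,\bar u]$. If $u/W_i\ge\bar u$, use $p=\bar u$. If $q\le u/W_i<\bar u$, use $p=u/W_i$. If $u/W_i<q$, use $M\le eJ/q\le eJW_i/u$.

The binomial Chernoff bound gives $\#\{i:W_i>0\}\le3n\bar u$ with probability at least $1-e^{-t}$; this holds surely if $u\ge1$. Since $\E e^{W_i/2}=1+\bar u$, we also have $\sum_iW_i\le4t$ with probability at least $1-e^{-t}$. Summing \eqref{eq:linear}, clipping changes the retained sum by at most $(3+4e)nJ\le14nJ$.

\emph{Step 3: conclusion.} With probability at least $1-5e^{-t}$,
\[
(1-2k/n)|\hat\mu_k|\le3e^2\omega(u)+(1+2e^2)rh(r)+14J\le38\rho_q(u),
\]
because $rh(r)\le\omega(u)+qh(q)$. As $k\le n/4$, \eqref{eq:five} follows.

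\medskip
\noindent(b) Say that $T$ \emph{misses} $p\in(0,1]$ if $\pr_p(T\ge p/2)<1/2$. Let $\kappa$ be the supremum of the missed values, with $\kappa=0$ if there are none. Put $q=\min\{1,\kappa+1/n\}$, which depends only on $T$. Fix a symmetric norm and $t\ge1$, and assume that $R:=R(T,t)$ is finite. We bound the three terms of $\rho_q$ in turn.

First take $Y,Z$ as in the definition of $\omega(t/n)$. Let $P_\pm$ be the law of $\zeta|Y|$, where the random sign $\zeta$ has conditional mean $\pm Z/5$ given $(Y,Z)$. These laws have means $\pm\E[|Y|Z]/5$ and centered norms at most $2$. Since $y\log\frac{1+y}{1-y}\le3y^2$ for $0\le y\le1/5$, data processing gives $\KL(P_+^n\|P_-^n)\le0.12\,t$. If $\E[|Y|Z]>10R$, the sign of $T$ would test $P_+$ against $P_-$ with both error probabilities at most $e^{-t}$. That would force
\[
\KL(P_+^n\|P_-^n)\ge(1-2e^{-t})\log(e^t-1)\ge0.14\,t .
\]
Hence $\omega(t/n)\le10R$.

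Second, Bernoulli$(p)$ has centered norm at most $2/h(p)$. If $p$ is missed, the error exceeds $p/2$ with probability above $1/2>e^{-t}$, so $ph(p)\le4R$. Letting $p\uparrow\kappa$ gives $\kappa h(\kappa)\le4R$, where the left side is read as zero if $\kappa=0$. Therefore
\begin{equation}\label{eq:bias}
qh(q)\le\kappa h(\kappa)+n^{-1}h(1/n)\le4R+\omega(t/n)\le14R .
\end{equation}

Third, let $u=t/(4n)$ and $q\le p\le u\wedge1$. Then $p$ is not missed: either $p>\kappa$, or $p=1$, which cannot be missed when $R<\infty$ because its centered norm is zero. Lemma \ref{lem:change}(b) gives $p/8\le2R/h(pe^{-u/p})$, that is, $ph(pe^{-u/p})\le16R$. The three bounds add up to $40R$.

\medskip
\noindent(c) Keep $q$ and $R$ from (b), and let $k+1=\lceil12nq\rceil=\lambda nq$, so that $12\le\lambda\le13$. If $k\le n/4$, then (a), Lemma \ref{lem:sym}(d) and (b) give
\[
R(\hat\mu_k,t)\le76\,\rho_{\lambda q}\big(\lambda t/(4n)\big)\le76\cdot13\cdot40\,R .
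\]
Otherwise $q>1/48$, and \eqref{eq:bias} gives $1\le h(q)\le672R$. In this case we use the median $\hat\mu_{m-1}$, where $m=\lceil n/2\rceil$. Let $p=5e^{-t/m}$. For a law with centered norm one, the probability that at least $m$ observations satisfy $|X_i-\mu|>h(p/20)$ is at most $4^m(p/20)^m=e^{-t}$. Thus $R(\hat\mu_{m-1},t)\le h(p/20)$.

If $p>1/4$, then $h(p/20)\le80\le80\cdot672\,R$. If $p\le1/4$, a fixed binary sample with $m$ ones has probability at least $p^m(1-p)^{n-m}\ge(p/2)^m$ under both $\pr_p$ and $\pr_{1-p}$. On this sample $T$ has error at least $1/4$ under one of the two laws. Both have centered norm at most $2/h(p)$, and $(p/2)^m>e^{-t}$. Hence $h(p)\le8R$ and $h(p/20)\le160R$.

The choice between $\hat\mu_k$ and the median depends only on $q$ and $n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
The norm $\psi_\theta$ is equivalent, with constants depending only on $\theta$, to $\sup_{r\ge1}r^{-1/\theta}(\E|X|^r)^{1/r}$; see \cite{VGNA}. By Lemma \ref{lem:norm}(a) with $\gamma=1/2$, so is $\varphi_\theta$. This supremum is a symmetric norm with $h(u)\asymp\log^{1/\theta}(e/u)$. The Cauchy--Schwarz inequality and constant $Y,Z$ show that $\omega(u)\asymp\sqrt{u\wedge1}$. Moreover,
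\[
ph(pe^{-u/p})\asymp p\log^{1/\theta}(e/p)+p^{1-1/\theta}u^{1/\theta}.
\]
For $q\le p\le u\wedge1$, the first term is $\lesssim\sqrt u$ and the second is largest at $p=q$. If $u<q$, then $q^{1-1/\theta}u^{1/\theta}\le q$. If $u>1$, then $\sqrt u\le q^{1-1/\theta}u^{1/\theta}$. In all cases $\rho_q(u)\asymp r_q(nu)$, and Theorem \ref{thm:complete}(a),(b) apply.
\end{proof}

\subsection{}

\begin{proof}[Proof of Theorem \ref{thm:range}]
Condition \eqref{eq:subG} for all laws is equivalent to
\begin{equation}\label{eq:equiv}
R(T,t)\le B\sqrt{(t+\log C)/n}\qquad\text{for }0<t<A-\log C .
\end{equation}
Let $g(\lambda)=\max_{0\le y\le1}\{\sigma_\theta\sqrt{2(1-y)}+\lambda y^{1/\theta}\}$. This function is convex and non-decreasing, with $g(0)<B=g(\Lambda)$. So $g<B$ on $[0,\Lambda)$ and $g>B$ on $(\Lambda,\infty)$. In Theorem \ref{thm:main} take $b=\beta/\sqrt n$ for a constant $\beta>0$. Then
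\[
0\le g\big(w(t/n)^{1/\theta-1/2}\big)\sqrt{t/n}-G(t)=O(n^{-1/2}).
\]
The argument of $g$ equals $\Lambda$ at
\[
t^*(\beta)=n\,(\Lambda/c_\theta)^{\frac{2\theta}{2-\theta}}\,q^{\frac{2(1-\theta)}{2-\theta}},\qquad\text{where }q\sim\frac\beta{\sqrt n}\Big(\frac2{\log n}\Big)^{1/\theta}.
\]
The claim is that $A_n(B,C)\sim t^*(B\sqrt{\log C})$.

For the upper bound fix $t_0,\varepsilon>0$, and let $\beta=B\sqrt{t_0+\log C}$. An estimator satisfying \eqref{eq:equiv} at $t_0$ has $R(T,t_0)\le b$. By Theorem \ref{thm:main}(a), for large $n$ it violates the inequality in \eqref{eq:equiv} at $t=(1+\varepsilon)t^*(\beta)$. Let $t_0\downarrow0$ and $\varepsilon\downarrow0$.

For the lower bound fix $\beta<B\sqrt{\log C}$ and $\varepsilon\in(0,1)$, and put $t_0=\beta^2/B^2$. There is $B'<B$ with $G(t)\le B'\sqrt{t/n}$ for all $t\le(1-\varepsilon)t^*(\beta)$. By Theorem \ref{thm:main}(b), for large $n$ the estimator $\tilde\mu_q$ satisfies the inequality in \eqref{eq:equiv} on $[t_0,(1-\varepsilon)t^*(\beta)]$. It also does so for $t<t_0$, since there $R(\tilde\mu_q,t)\le R(\tilde\mu_q,t_0)\le(1+o(1))b$. Let $\beta\uparrow B\sqrt{\log C}$ and $\varepsilon\downarrow0$.
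\end{proof}

\subsection{}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Put $\alpha=\theta/2<1$. Then $\tau=nq^{2(1-\alpha)/(2-\alpha)}$, so that
\begin{equation}\label{eq:tau}
q^{1-1/\alpha}(t/n)^{1/\alpha}=(t/\tau)^{1/\alpha-1/2}\sqrt{t/n}.
\end{equation}
Since $d=o(n)$, we have $q\to0$, $nq/d\to\infty$, $\tau/(nq)\to\infty$ and $\log(1/q)\sim\frac12\log(n/d)$.

(a) For a symmetric matrix $S$, $\|S\|_{\rm op}\le2\max_{\bm x\in\mathcal N}|\bm x^\top S\bm x|$; see \cite[Section 4.4]{Ver}. By the definition of $\hat\Sigma_k$,
\[
\|\hat\Sigma_k-\Sigma\|_{\rm op}\le4\max_{\bm x\in\mathcal N}|\hat\mu_k(\bm x)-\bm x^\top\Sigma\bm x| .
\]
Each $\langle\bm Y_1,\bm x\rangle^2$ has $\psi_\alpha$-norm at most $K^2$, hence centered norm $\lesssim K^2$. Apply Corollary \ref{cor:finite} with index $\alpha$ at level $t+d\log9$, and take a union bound over $\mathcal N$. The bias term is $\lesssim\sqrt{d/n}$. For $t\le\tau$, \eqref{eq:tau} shows that the Weibull term is $\lesssim\sqrt{(d+t)/n}$.

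(b) Let $\bm Y_i=\zeta_iX_i\bm e_1$, where the $\zeta_i$ are independent uniform signs and the $X_i$ are Bernoulli$(p)$. Then $\Sigma_{11}=p$ and $K^2=\log^{-1/\alpha}(1+1/p)$. Put $T=\hat\Sigma_{11}$. The signs do not change any Kullback--Leibler divergence, so Lemma \ref{lem:change}(b) applies to $T$.

Take $p=2^{2+1/\alpha}Bq$. For large $n$ we have $BK^2\sqrt{(d+1)/n}\le p/2$. Hence \eqref{eq:BY} at $t=1$ gives $\pr_p(T\ge p/2)\ge1/2$. We may assume $A\ge\tau$, so that $A\ge d$ and $u:=A/(4n)\ge p\ge1/n$. Under $p'=pe^{-u/p}$ the error exceeds $p/8$ with probability greater than $e^{-A}$, while $K^2\le(p/u)^{1/\alpha}$. So \eqref{eq:BY} at $t=A$ requires
\[
p/8\le B\,(4np/A)^{1/\alpha}\sqrt{2A/n}.
\]
By \eqref{eq:tau}, this bounds $(A/\tau)^{1/\alpha-1/2}$ by a constant depending only on $\theta$ and $B$.
\end{proof}

\end{document}
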